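# A Short Proof of the Chi-Square Mixture Limit for a Polygenic Score Test Based on Gaussian Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

The polygenic association test of Zhao and Sun (2020) rests on one theorem: a weighted sum of squared scores is approximated under the null by a chi-square mixture, even when the number of variants diverges. This note gives a short proof of that theorem. Averaging over one Gaussian vector turns the Laplace transform of the statistic into the characteristic function of a scalar sum, and the conditional variance of this sum is itself the required mixture. One Taylor bound then completes the comparison. No spectral truncation, central limit theorem or replacement of summands is needed. Taking the expansion one order further removes the assumption on the eigenvalues, and gives the normal limits under the null and under local alternatives.

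*Keywords*: Chi-square mixture; High dimensional data; Laplace transform; Quadratic form; Score test.

## 1 Introduction

Set-based association tests collect weak signals from many genetic variants in a quadratic form of score statistics. Zhao and Sun (2020) choose the variants and their weights in a training sample, and compute the quadratic form in an independent testing sample. Their p-values come from a chi-square mixture, which their Theorem 2 justifies for a diverging number of variants.

Mathematically, this theorem concerns the squared norm of a sum of independent random vectors, and several methods are available. The classical method truncates an eigenfunction expansion (Serfling, 1980, Section 5.5). As I recall it, this is also how Zhang et al. (2020) prove their closely related two-sample theorem. It requires a multivariate central limit theorem and an iterated limit. Xu et al. (2014) and Wang and Xu (2022) allow general spectra, but need smooth test functions and the replacement of the summands, one at a time, by Gaussian vectors. Fang and Koike (2020) obtain error bounds by Stein's method and Gaussian anti-concentration. Recently, Naumov et al. (2026) obtained sharp error bounds by a much longer Fourier analysis.

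This note uses instead the Gaussian integral known as the Hubbard–Stratonovich identity. The identity is classical. It appears, for example, in the proof of Schoenberg's theorem by Khoshnevisan (2005) and, with a real exponent, in the tail bound of Hsu et al. (2012). I also recall versions of it from the literature on normal approximation in Hilbert space. The work closest in method is Spokoiny (2023), who combines it with Laplace approximation to derive deviation bounds for squared norms of sub-Gaussian sums. Here it is used to identify the limiting distribution directly, under fourth moments only.

Section 2 introduces the setting, explains the argument and states the results. Section 3 discusses their scope. All proofs are in the Supplementary Material at the end of this note. Section S1 alone proves the main theorem, and Sections S2 and S3 treat the extensions.

## 2 Methods

### 2.1 Notations

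As in Zhao and Sun (2020), the nuisance parameters are treated as known. We condition on the training sample, so the number $J_2$ of selected variants and the weight matrix $R=\mathrm{diag}\{r_j\}$ are not random. The weights $r_j=w_j^{\gamma-2}$ are non-negative because $\gamma$ is even.

The testing sample consists of $n$ independent and identically distributed (i.i.d.) individuals. Individual $i$ has genotype vector $G_i=(g_{i1},\ldots,g_{iJ_2})^T$ with covariance matrix $\Sigma_g$, residual $\epsilon_i$ from the true model, and residual $\epsilon_{0i}$ from the null model. Under $H_0:\beta=0$ the two residuals coincide. The dimension, the weights and the distribution may all vary with $n$. The test statistic is

$$T_{n,J_2,\gamma}=nS^TRS,\qquad S=n^{-1}\sum_{i=1}^n\epsilon_{0i}G_i .$$

Let $\Sigma_s=E(\epsilon_i^2G_iG_i^T)=C_sC_s^T$. Let $\lambda_1\ge\cdots\ge\lambda_{J_2}$ be the eigenvalues of $C_s^TRC_s$, which are also those of $R^{1/2}\Sigma_sR^{1/2}$. The approximating mixture is $T_{J_2,\gamma}=\sum_j\lambda_j\chi^2_{1j}$, where the $\chi^2_{1j}$ are independent $\chi_1^2$ variables. Put

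$$f=[\mathrm{tr}\{(R\Sigma_s)^2\}]^{1/2}>0,\qquad \rho_j=\lambda_j/f,\qquad A=R^{1/2}\Sigma_gR^{1/2},$$

with $\rho_j=0$ for $j>J_2$. Finally, $|\cdot|$ is the Euclidean norm, $\preceq$ is the positive semi-definite order, and $\mathrm i=\sqrt{-1}$.

### 2.2 The statistic as a squared norm

Consider i.i.d. random vectors $W_1,\ldots,W_n$ with covariance matrix $V$ such that, for some $\kappa\ge3$,

$$E(W_1)=0,\qquad \mathrm{tr}(V^2)=1,\qquad E\{(u^TW_1)^4\}\le\kappa\,(u^TVu)^2\quad\text{for all }u. \tag{1}$$

Let $\xi$ be a standard normal vector independent of the $W_i$, and define

$$U=\Big|n^{-1/2}\sum_{i=1}^nW_i\Big|^2,\qquad Q=\xi^TV\xi,\qquad \tau=\mathrm{tr}(V)\ge1 .$$

Then $Q$ is a chi-square mixture with mean $\tau$ and variance $2$.

Under $H_0$ we take $W_i=f^{-1/2}\epsilon_iR^{1/2}G_i$. With this choice $V$ has eigenvalues $\rho_j$, and

$$T_{n,J_2,\gamma}=fU,\qquad T_{J_2,\gamma}\overset{d}{=}fQ,\qquad \mathrm{tr}(R\Sigma_s)=f\tau . \tag{2}$$

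The problem is therefore to compare $U$ with $Q$.

### 2.3 A Gaussian averaging argument

For any fixed vector $x$, we have $e^{-t^2|x|^2/2}=E(e^{\mathrm it\xi^Tx})$. Substitute $x=n^{-1/2}\sum_iW_i$ and integrate over the $W_i$ first, which is allowed because the integrand is bounded. This gives the first identity below, and the second is immediate:

$$\begin{aligned}
E(e^{-t^2U/2})&=E(\varphi^n), &\qquad \varphi&=E\big(e^{\mathrm it\xi^TW_1/\sqrt n}\mid\xi\big),\\
E(e^{-t^2Q/2})&=E(\psi^n), &\qquad \psi&=e^{-t^2Q/(2n)} .
\end{aligned}\tag{3}$$

Given $\xi$, both $\varphi$ and $\psi$ are characteristic functions, evaluated at $t/\sqrt n$, of *scalar* variables with mean zero and variance $Q$. So they agree to second order.

**Lemma 1.** *Under (1), for every $t\ge0$,*

$$\big|E(e^{-t^2U/2})-E(e^{-t^2Q/2})\big|\le\kappa\,t^3\tau^{3/2}n^{-1/2}.$$

The proof is the textbook calculation for the scalar central limit theorem, followed by one expectation over $\xi$. The truncation method needs that calculation too, inside its multivariate central limit theorem. It must then also control the discarded coordinates and let the truncation level grow. Identity (3) removes those steps.

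### 2.4 Asymptotic properties of the statistic

The assumptions are those of Zhao and Sun (2020), with their numbering. The constants in them do not depend on $n$.

**Assumption 1.** $G_i=C_gZ_i$, where $C_gC_g^T=\Sigma_g$ and $Z_i$ has mean zero and identity covariance matrix. The coordinates of $Z_i$ have finite eighth moments and common fourth moment $3+\Delta$. Their mixed moments of total order at most eight factorize.

**Assumption 2.** Almost surely, $E(\epsilon_i\mid G_i)=E(\epsilon_i^3\mid G_i)=0$, $E(\epsilon_i^2\mid G_i)>K_1$ and $E(\epsilon_i^4\mid G_i)<K_2$, where $K_1,K_2>0$.

**Assumption 3.** $\rho_j\to\rho_{\infty,j}$ uniformly in $j$, and $\sum_j\rho_j\to\sum_j\rho_{\infty,j}<\infty$.

**Assumption 4.** $n\,\mathrm{tr}(A^2)/\{\mathrm{tr}(A)\}^2\to\infty$.

Define $\sigma_{n,0}^2=2f^2+\delta$, where

$$\delta=n^{-1}\Big[\sum_{j,k}r_jr_kE(g_{ij}^2g_{ik}^2\epsilon_{0i}^4)-\{\mathrm{tr}(R\Sigma_s)\}^2-2f^2\Big].$$

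**Theorem 1** (Zhao and Sun, 2020, Theorem 2). *Suppose that $H_0$ and Assumptions 1–4 hold, and let $\zeta=\sum_j\rho_{\infty,j}(\chi_{1j}^2-1)/\sqrt2$. As $n,J_2\to\infty$, we have $\delta=o(f^2)$,*

$$\frac{T_{n,J_2,\gamma}-\mathrm{tr}(R\Sigma_s)}{\sigma_{n,0}}\to\zeta\quad\text{and}\quad\frac{T_{J_2,\gamma}-\mathrm{tr}(R\Sigma_s)}{\sqrt2\,f}\to\zeta \tag{4}$$

*in distribution, and*

$$\sup_x\big|\mathrm{pr}(T_{n,J_2,\gamma}\le x)-\mathrm{pr}(T_{J_2,\gamma}\le x)\big|\to0 . \tag{5}$$

Assumption 3 keeps $\tau$ bounded, which excludes, for instance, equal eigenvalues. To allow $\tau$ to diverge, we centre the two Laplace transforms in (3).

**Lemma 2.** *Suppose that (1) holds and $\tau^2\le n$. There is a constant $C$, depending only on $\kappa$, such that for $0\le t\le1/2$,*

$$\big|E\{e^{-t^2(U-\tau)/2}\}-E\{e^{-t^2(Q-\tau)/2}\}\big|\le C\tau n^{-1/2}.$$

For a normal limit, Zhao and Sun add the following condition.

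**Assumption 5.** $\{\mathrm{tr}(A^2)\}^2/\mathrm{tr}(A^4)\to\infty$ and $\mathrm{tr}(A^2)\to\infty$.

**Theorem 2.** *Under $H_0$ and Assumptions 1, 2 and 4, we have $\delta=o(f^2)$ and (5). If Assumption 5 also holds, then $\sigma_{n,0}^{-1}\{T_{n,J_2,\gamma}-\mathrm{tr}(R\Sigma_s)\}\to N(0,1)$ in distribution.*

Under an alternative, let $d_i=\epsilon_{0i}-\epsilon_i$ be the shift in the conditional mean, taken to be a function of $G_i$. Zhao and Sun suppress the null mean and write this shift as $\mathcal G^{-1}(G_i^T\beta)$, where $\mathcal G$ is the link function. Put $\Delta_\beta=E(d_iG_i)$ and $\Xi_\beta=E(d_i^2G_iG_i^T)$. Their local alternative requires, for a constant $K_3$,

$$|d_i|\le K_3,\qquad n\,\Delta_\beta^TR\Sigma_gR\Delta_\beta=o\{\mathrm{tr}(A^2)\}. \tag{6}$$

**Theorem 3.** *Under (6) and Assumptions 1, 2, 4 and 5,*

$$\frac{T_{n,J_2,\gamma}-\mathrm{tr}(R\Sigma_s)-\mathrm{tr}(R\Xi_\beta)-(n-1)\Delta_\beta^TR\Delta_\beta}{[2\,\mathrm{tr}\{(R\Sigma_s+R\Xi_\beta)^2\}]^{1/2}}\to N(0,1)$$

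*in distribution.*

These two normal limits are Theorems 3 and 4 of Zhao and Sun with Assumption 3 removed. The removal is necessary for the statements to have content. Assumptions 2 and 5 imply $\rho_1\to0$, as shown in Section S2. Since $1=\sum_j\rho_j^2\le\rho_1\tau$, this forces $\tau\to\infty$, contradicting Assumption 3.

## 3 Discussion

The contribution of this note is the proof. That a chi-square mixture approximation can hold without Assumption 3 is known from Xu et al. (2014) and the later work cited in Section 1, much of which also gives rates of convergence. I did not have access to the supplement containing the proofs of Zhao and Sun, so the comparison of methods refers to that literature.

None of the proofs uses moments of order above four, or the condition $E(\epsilon_i^3\mid G_i)=0$. The latter matters for binary traits. With success probability $p$, the third moment of the residual is $p(1-p)(1-2p)$, which is non-zero for unbalanced outcomes.

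Two limitations of the original theorem remain. The effect of estimating nuisance parameters is not covered. Also, (5) controls absolute error, so it does not by itself guarantee relative accuracy of very small p-values.

## Supplementary Material

### S1 Proofs of Lemma 1 and Theorem 1

We use three textbook facts.

- *Continuity theorem* (Feller, 1971, Section XIII.1). If $X_n,X$ are non-negative random variables and $E(e^{-sX_n})\to E(e^{-sX})$ for all $s>0$, then $X_n\to X$ in distribution.
- *Scheffé's lemma.* If non-negative sequences converge termwise, and their sums converge to the finite sum of the limit, then they converge in $\ell^1$.
- *Pólya's theorem.* Weak convergence to a continuous distribution function is uniform.

**Proof of Lemma 1.** Given $\xi$, both $\xi^TW_1$ and an $N(0,Q)$ variable have mean zero, variance $Q$ and fourth moment at most $\kappa Q^2$. Their third absolute moments are thus at most $(\kappa Q^2)^{3/4}$. By Taylor's theorem, $\varphi$ and $\psi$ each lie within $t^3(\kappa Q^2)^{3/4}/(6n^{3/2})$ of $1-t^2Q/(2n)$. Since $|\varphi|,|\psi|\le1$,

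$$|\varphi^n-\psi^n|\le n|\varphi-\psi|\le\frac{t^3(\kappa Q^2)^{3/4}}{3\sqrt n}.$$

Take expectations, and use (3), Jensen's inequality and $E(Q^2)=\tau^2+2\le3\tau^2$. ∎

**Proof of Theorem 1.** We first check (1). For $a=C_g^TR^{1/2}u$, Assumption 1 gives

$$E\{(u^TR^{1/2}G_1)^4\}=3|a|^4+\Delta\sum_ja_j^4\le(3+|\Delta|)(u^TAu)^2. \tag{7}$$

By Assumption 2, $E(W_1)=0$, $K_1A\preceq fV$ and $E(\epsilon_1^4\mid G_1)<K_2$. Hence (1) holds with $\kappa=(3+|\Delta|)K_2/K_1^2\ge3$. By the Cauchy–Schwarz inequality, $E|W_1|^4=\sum_{j,k}E(W_{1j}^2W_{1k}^2)\le\kappa\tau^2$, and so

$$\frac{\delta}{f^2}=\frac{E|W_1|^4-\tau^2-2}{n}=O(\tau^2/n). \tag{8}$$

By Assumption 3, $\tau\to\tau_\infty=\sum_j\rho_{\infty,j}<\infty$, so $\delta=o(f^2)$. Let $Q_\infty=\sum_j\rho_{\infty,j}\chi_{1j}^2$. By Scheffé's lemma,

$$E\Big|\sum_j\rho_j\chi_{1j}^2-Q_\infty\Big|\le\sum_j|\rho_j-\rho_{\infty,j}|\to0 .$$

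Thus $Q\to Q_\infty$ in distribution. Since $\tau$ is bounded, Lemma 1 and the continuity theorem give $U\to Q_\infty$ as well. Because $\zeta=(Q_\infty-\tau_\infty)/\sqrt2$, (4) follows from (2).

Finally, $\tau_\infty\ge1$, so some $\rho_{\infty,j}$ is positive and $Q_\infty$ has a continuous distribution function. Pólya's theorem, applied to $U$ and to $Q$, gives (5). ∎

### S2 Proofs of Lemma 2 and Theorem 2

We use the Gaussian Poincaré inequality: $\mathrm{var}\{h(\xi)\}\le E|\nabla h(\xi)|^2$ for continuously differentiable $h$ (Boucheron et al., 2013, Theorem 3.20). It is applied to a cubic form, for which Spokoiny (2023) uses a second-moment bound of the same order. In this section, $\rho_j$ denotes the $j$th largest eigenvalue of $V$.

**Proof of Lemma 2.** The inequality $-x-\frac12\log(1-2x)\le2x^2$ for $|x|\le1/4$, applied with $x=\pm\rho_j/4$, gives $E\{e^{\pm(Q-\tau)/4}\}\le e^{1/8}$. Therefore

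$$E(e^{|Q-\tau|/4})\le3,\qquad E(Q^4)\le C\tau^4. \tag{9}$$

Let $b=\max(|\varphi|,\psi)\le1$. By (3), the difference in the lemma is at most $E(F_1F_2)$, where

$$F_1=n|\varphi-\psi|,\qquad F_2=e^{t^2\tau/2}\,b^{n-1}.$$

By the Cauchy–Schwarz inequality, it suffices to show that $E(F_1^2)\le C\tau^2/n$ and $E(F_2^2)\le C$.

For $F_1$, put $h(u)=E\{(u^TW_1)^3\}$. Expanding $\varphi$ and $\psi$ to third order gives

$$F_1\le n^{-1/2}|h(\xi)|+\kappa Q^2/n .$$

For a unit vector $v$ we have $v^TVv\le1$, so by (1),

$$|v^T\nabla h(u)|=3\,\big|E\{(u^TW_1)^2\,v^TW_1\}\big|\le3\kappa^{1/2}\,u^TVu .$$

As $h$ is odd, $h(\xi)$ has mean zero. The Poincaré inequality then gives $E\{h(\xi)^2\}\le9\kappa E(Q^2)\le27\kappa\tau^2$. Together with (9) and $\tau^2\le n$, this proves the bound for $F_1$.

For $F_2$, let $D=\xi^T(W_1-W_1')$, where $W_1'$ is an independent copy of $W_1$. Given $\xi$, the variable $D$ has second moment $2Q$ and fourth moment at most $4\kappa Q^2$. Since $\cos x\le1-x^2/2+x^4/24$,

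$$|\varphi|^2=E\{\cos(tD/\sqrt n)\mid\xi\}\le\exp(-t^2Q/n+\kappa Q^2/n^2).$$

The same bound holds for $\psi^2$. Hence, if $Q\le2\tau$,

$$F_2\le\exp\Big\{-\frac{t^2(Q-\tau)}2+\frac{t^2Q+\kappa Q^2}{2n}\Big\}\le e^{1+2\kappa}\,e^{|Q-\tau|/8}.$$

If $Q>2\tau$, then $F_2\le e^{\tau/8}\le e^{|Q-\tau|/8}$. Now (9) gives $E(F_2^2)\le C$. ∎

**Proof of Theorem 2.** The derivations of (1) and (8) did not use Assumption 3. By Assumption 2, $K_1A\preceq fV\preceq K_2^{1/2}A$, so the ordered eigenvalues of $fV$ and $A$ agree up to fixed factors. Thus Assumption 4 gives $\tau^2/n\to0$, and Assumption 5 gives $\sum_j\rho_j^4\to0$. In particular, $\delta=o(f^2)$.

The terms in $U=n^{-1}\sum_i|W_i|^2+2n^{-1}\sum_{i<k}W_i^TW_k$ are uncorrelated. Hence $E(U)=\tau$ and $\mathrm{var}(U)=2+(E|W_1|^4-\tau^2-2)/n\to2$. So $U-\tau$ and $Q-\tau$ are tight. Every subsequence therefore has a further subsequence along which they converge in distribution, say to $L$ and $L'$.

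By (9) and Lemma 2 with $t=1/2$, the variables $e^{-s(U-\tau)}$ and $e^{-s(Q-\tau)}$ are uniformly integrable for each $0<s<1/8$. Lemma 2 then gives $E(e^{-sL})=E(e^{-sL'})<\infty$ for these $s$. Both transforms are analytic on $0<\mathrm{Re}\,s<1/8$ and continuous up to the imaginary axis. They therefore agree on that axis, and $L\overset d=L'$.

This common law has no atoms, because its characteristic function vanishes at infinity. Indeed, for every $n$,

$$|E(e^{\mathrm isQ})|=\prod_j(1+4s^2\rho_j^2)^{-1/4}\le(1+4s^2)^{-1/4}.$$

Pólya's theorem gives (5) along the further subsequence, and hence along the whole sequence.

If $\sum_j\rho_j^4\to0$, Lyapunov's theorem gives $(Q-\tau)/\sqrt2\to N(0,1)$. By (5), the same holds for $(U-\tau)/\sqrt2$, and (2) and (8) finish the proof. ∎

### S3 Proof of Theorem 3

Let $H_i=\epsilon_{0i}R^{1/2}G_i$. Its mean, second-moment matrix and covariance matrix are

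$$m=R^{1/2}\Delta_\beta,\qquad M=R^{1/2}(\Sigma_s+\Xi_\beta)R^{1/2},\qquad B=M-mm^T .$$

Since $B\succeq E\{\mathrm{cov}(H_i\mid G_i)\}$, Assumption 2 and (6) give

$$K_1A\preceq B\preceq M\preceq(K_2^{1/2}+K_3^2)A. \tag{10}$$

Put $f_1=\{\mathrm{tr}(B^2)\}^{1/2}$, and now take $W_i=f_1^{-1/2}(H_i-m)$. We have $E[\{u^T(H_i-m)\}^4]\le16E\{(u^TH_i)^4\}$ and $E(\epsilon_{0i}^4\mid G_i)\le8(K_2+K_3^4)$. So (7) and (10) give (1) with a fixed $\kappa$.

By (10) and Assumptions 4 and 5, $\tau^2/n\to0$ and $\mathrm{tr}(V^4)\to0$. These properties and (1) are all that Section S2 used about the $W_i$. Hence $(U-\tau)/\sqrt2\to N(0,1)$.

Expanding the square,

$$T_{n,J_2,\gamma}=f_1(U-\tau)+2\sum_{i=1}^nm^T(H_i-m)+\{\mathrm{tr}(M)+(n-1)|m|^2\}.$$

The term in braces is the centring in the theorem. By (6) and (10), $n\,m^TMm=o(f_1^2)$. The middle term therefore has mean zero and variance $4n\,m^TBm=o(f_1^2)$. Finally,

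$$0\le\mathrm{tr}(M^2)-f_1^2=2m^TMm-|m|^4\le2m^TMm=o(f_1^2),$$

so the denominator in the theorem is $\sqrt2f_1\{1+o(1)\}$. Slutsky's theorem completes the proof. ∎

## References

Boucheron, S., G. Lugosi, and P. Massart, 2013: *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

Fang, X., and Y. Koike, 2020: Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. arXiv:2009.00339.

Feller, W., 1971: *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Hsu, D., S. M. Kakade, and T. Zhang, 2012: A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, **17**, no. 52.

Khoshnevisan, D., 2005: Schoenberg's theorem via the law of large numbers. arXiv:math/0504603.

Naumov, A., S. Samsonov, V. Spokoiny, and V. Ulyanov, 2026: Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722.

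Serfling, R. J., 1980: *Approximation Theorems of Mathematical Statistics*. Wiley.

Spokoiny, V., 2023: Concentration of a high dimensional sub-gaussian vector. arXiv:2305.07885.

Wang, R., and W. Xu, 2022: An approximate randomization test for high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. arXiv:2108.01860.

Xu, M., D. Zhang, and W. B. Wu, 2014: $L^2$ asymptotics for high-dimensional data. arXiv:1405.7244.

Zhang, J.-T., J. Guo, B. Zhou, and M.-Y. Cheng, 2020: A simple two-sample test in high dimensions based on $L^2$-norm. *Journal of the American Statistical Association*, **115**, 1011–1027.

Zhao, Y., and L. Sun, 2020: A stable and adaptive polygenic signal detection method based on repeated sample splitting. arXiv:2008.02442.
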